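# Minimum-norm solution in teacher-student setting: exact specialization of deep GELU student networks of any width

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A network with more parameters than samples can fit its training set in many ways, and weight decay favors the fit of smallest norm. Norm-based bounds show that this fit has small test error, but they do not say what it has learned. The *teacher-student* setting makes the question precise. The labels come from a fixed network, and we ask whether the student *specializes*, that is, whether its neurons become the teacher's neurons.

Song and Lee [2022] found a strong form of specialization for one-hidden-layer ReLU networks in the plane. Once every linear sector of the teacher contains three inputs, the minimum-norm interpolant equals the teacher. The teacher's neurons need not be orthogonal, the sample size does not depend on the student's width, and the test error is exactly zero. We ask whether all of this can hold for deep networks in high dimension.

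We prove that it does for fully connected GELU networks with the usual weight decay, which penalizes weights but not biases. Fix a teacher of any depth and any widths, with no disconnected neurons and no equal or opposite neurons. Then **$O(d)$ Gaussian samples in dimension $d$ suffice for every minimum-norm interpolating student of the same depth, however wide, to equal the teacher everywhere.** In every layer, each student neuron is either disconnected or an exact copy of a teacher neuron up to sign. An explicit integer program gives the number of copies. The order $d$ is optimal. Exact recovery also holds for arbitrary input sequences, even inside a tiny ball, as long as no entire function other than zero vanishes on them. With noisy labels, weight decay on a norm ball achieves squared test error $O(d\log n/n)$ at every width.

The main obstacle is that a student may use arbitrarily many small neurons to imitate the teacher at lower cost. We rule this out by comparing growth rates in the complex plane. The constants in our bounds depend on the teacher and come from a compactness argument, so they are not explicit.

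## 2 Related Works

Specialization was studied through statistical mechanics by Saad and Solla [1995]. The recovery theorems for norm minimization that we know of concern one hidden layer. Akiyama and Suzuki [2021] treated orthogonal ReLU teachers with positive output weights, using polynomially many samples. Wang et al. [2022] proved exact recovery under isometry conditions, which they verified for linear teachers and teachers with few neurons. Zhou and Ge [2024] analyzed separated teacher neurons under the population risk. For deep ReLU networks, Tian [2020] showed that small gradients at every sample force each teacher neuron of the lowest layer to be matched.

For analytic models, finitely many generic inputs determine the function [Sontag, 2002], and Kim [2026] applied this principle to deep networks with weight decay. The number of inputs required grows with the size of the student, so these results do not cover over-parameterization.

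Fefferman [1994] and Vlačić and Bölcskei [2021] identified finite deep tanh networks from their entire input-output map by analytic continuation. Zhang [2024] used growth rates to prove linear independence of finitely many neurons. We need independence for infinitely many neurons with square-summable weights, and we then need to pass to finitely many samples.

Several of our tools are borrowed. Eliminating exponentials by differentiation goes back to Borel [1897]. Using second derivatives to control split components is the strong identifiability idea of Chen [1995]. We also use the layer-peeling argument of Neyshabur et al. [2015] and the small-ball method of Mendelson [2015]. The standard probability inequalities that we name can be found in Vershynin [2018].

## 3 Problem Settings

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The GELU activation [Hendrycks and Gimpel, 2016] is $\sigma(t)=t\Phi(t)$. A network $\theta=(W,b)$ with $L$ hidden layers computes

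$$z^1=W^1x+b^1,\qquad z^{l+1}=W^{l+1}\sigma(z^l)+b^{l+1},\qquad f_\theta=z^{L+1}\in\mathbb R .$$

The input coordinates form layer $0$. We write $z_i$ for the pre-activation of neuron $i$ as a function of $x\in\mathbb R^d$, and $W_{pi}$ for the weight from $i$ to $p$. The sum of all squared weights is $\|W\|^2$.

The *teacher* $f^*$ has weights $W^*$, pre-activations $z_j^*$ and widths $m^*_1,\dots,m^*_L$. We assume throughout that it is *irreducible*:

- Every hidden neuron has a nonzero incoming weight and a nonzero outgoing weight.
- No two neurons of a hidden layer have equal or opposite vectors of incoming weights and bias.

A *student* has $L$ hidden layers of arbitrary widths $m=(m_1,\dots,m_L)$ with $m_l\ge m_l^*$. We study

$$\min_\theta \|W\|^2\quad\text{s.t.}\quad f_\theta(x_k)=f^*(x_k),\qquad k=1,\dots,n. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm, $\|g\|$ for the $L^2$ norm of a function under $N(0,I_d)$, and $\|g\|_n$, $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. Unless stated otherwise, constants $C,c>0$ depend only on the Gram matrix $W^{*1}(W^{*1})^\top$ and on the teacher's other weights and its biases. In particular, **they do not depend on $d$ or $m$**.

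The function $\psi(t)=\sigma(t)-t/2$ is even, and

$$\psi=t(\Phi-\tfrac12),\qquad \psi'=\Phi-\tfrac12+t\phi,\qquad \psi''=(2-t^2)\phi .$$

Its first three derivatives are bounded on $\mathbb R$, and

$$|\psi'(\beta+t)|\le Ce^{|t|^2}\qquad(\beta\in\mathbb R,\ t\in\mathbb C). \tag{2}$$

Put $\psi_\beta(t)=\psi(\beta+t)-\psi(\beta)$ and $N_\beta(t)=\psi_\beta(t)-\psi'(\beta)t$. On the real line $|N_\beta(t)|\le Ct^2$, and $N_\beta\to0$ locally uniformly as $\beta\to\pm\infty$. For each neuron let $\beta_i=z_i(0)$ and $u_i=z_i-\beta_i$. With all functions applied coordinatewise,

$$u^{l+1}=W^{l+1}\big(\sigma'(\beta)u^l+N_\beta(u^l)\big). \tag{3}$$

## 4 Warm up: minimum-norm solution with vanishing population risk

GELU is not homogeneous, so duplicating a neuron can lower the norm. This leads to the following version of condensation.

**Definition 4.1.** *A student is* condensed *with multiplicities $r=(r_j)$ if, for each hidden teacher neuron $j$, there is a set $S_j$ of $r_j\ge1$ student neurons in the same layer, the sets are disjoint, and there are signs $s_i$ such that*

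$$z_i=s_iz_j^*\quad(i\in S_j),\qquad W_{pi}=s_pW^*_{qj}/r_j\quad(p\in S_q,\ i\in S_j),$$

*while all other weights vanish. For an input coordinate or the output, $S_j$ is the corresponding student node, with sign $+1$. The output and the hidden neurons in the sets $S_j$ are called* live. *The other hidden neurons are called* spare.

A condensed student computes $f^*$, and its squared norm is

$$\kappa(r)=\sum_{q,j}\frac{r_q}{r_j}\,(W^*_{qj})^2 .$$

Call $r$ *admissible* if the multiplicities in each layer $l$ sum to at most $m_l$. Every admissible $r$ is realized by taking all signs positive. Let $\kappa_m$ be the minimum of $\kappa$ over admissible $r$, and let $\Theta_m$ be the set of condensed students with $\|W\|^2=\kappa_m$.

We have $\kappa_m\le\|W^*\|^2$. Every hidden neuron has a nonzero incoming weight, so the inequality $\kappa(r)\le\|W^*\|^2$ bounds the multiplicities layer by layer. Members of $\Theta_m$ therefore have at most $C$ live neurons.

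Define the distance of a student from $\Theta_m$ by

$$\varepsilon(\theta)=\min_{\bar\theta\in\Theta_m}\varepsilon(\theta,\bar\theta),\qquad \varepsilon(\theta,\bar\theta)^2=\|W-\bar W\|^2+\sum_{i\text{ live}}(\beta_i-\bar\beta_i)^2 .$$

It vanishes exactly on $\Theta_m$. If $\varepsilon=\varepsilon(\theta,\bar\theta)\le1$, then induction on $l$ and the Lipschitz property of $\sigma$ give

$$|u^l(x)-\bar u^l(x)|\le C\big(\varepsilon+\varepsilon|\bar W^1x|+|(W^1-\bar W^1)x|\big). \tag{4}$$

This uses only that $\|\bar W\|\le C$ and that $\bar W$ vanishes on edges at spare neurons.

Call $U\subset\mathbb R^d$ a *uniqueness set* if the only entire function on $\mathbb C^d$ that vanishes on $U$ is zero. Sets of positive measure and sets dense in a ball are examples.

**Proposition 4.2.** *Fix $d$. Let $\theta_\nu$ be students of arbitrary widths $m_\nu$. Suppose that $f_{\theta_\nu}\to f^*$ pointwise on a uniqueness set and that $\limsup(\|W_\nu\|^2-\kappa_{m_\nu})\le0$. Then $\varepsilon(\theta_\nu)\to0$. In particular, the minimum-norm students with zero population risk are exactly the members of $\Theta_m$.*

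**Proof Strategy: Growth in the Complex Plane.** Limits of ever wider students have infinitely many neurons, and their small neurons create linear skip connections. We first describe these limits and prove that their neurons are independent.

Let $\mathcal G_0$ consist of the linear maps $x\mapsto Vx$ from $\mathbb C^d$ to $\ell^2$ with real coefficients. Let $\mathcal G_{l+1}$ consist of the maps

$$g=A\psi_\beta(u)+Vx, \tag{5}$$

where $u\in\mathcal G_l$, $\beta$ is any real sequence, and $A$ is a bounded real operator on $\ell^2$. By (2), these maps are entire. The sets $\mathcal G_l$ increase with $l$. Each is closed under stacking two maps and under bounded real operators. We regard scalar functions as maps with one nonzero coordinate.

In (5), put $z_i=\beta_i+u_i$. Group the indices with $u_i\ne0$ into *classes* by the relation $z_i=\pm z_{i'}$. Each class $S$ is finite, because $u(x)\in\ell^2$. Since $\psi$ is even, the function $\psi_{\beta_i}(u_i)$ is the same for all $i\in S$, and its total coefficient is $A\mathbf 1_S$.

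Let $d=1$ for now. In the next two lemmas, constants may depend on all the functions involved. Write $M(R,g)=\max_{|t|\le R}|g(t)|$, and let $\exp_h$ be the $h$-fold iterated exponential, with $\exp_0$ the identity. Let $\mathcal A_h$ be the ring of scalar entire functions with $M(R,g)\le\exp_h(R^C)$ for some $C$ and all large $R$. Let $\mathcal A_{-1}$ be the constants, and let $K_h$ be the fraction field of $\mathcal A_h$. Both $\mathcal A_h$ and $K_h$ are closed under differentiation. The abbreviation "n.e." means for large $R$ outside a set of finite logarithmic measure.

We use three classical facts.

**(F1)** *Entire members of $K_h$ lie in $\mathcal A_h$. If $h\ge1$, $g_1,g_2\in\mathcal A_h$ and $0\ne g_1g_2\in\mathcal A_{h-1}$, then $g_1'g_2\in\mathcal A_{h-1}$.*

To see this, let $\mathrm m(R,g)$ be the mean of $\log^+|g|$ on $|t|=R$. For nonzero entire $g$ one has $\log M(R,g)\le3\,\mathrm m(2R,g)$, $\mathrm m(R,1/g)\le \mathrm m(R,g)+O(1)$, and $\mathrm m(R,g'/g)=O(\log R+\log^+\log^+M(2R,g))$ [Hayman, 1964]. Apply these to a quotient and to $g_1'g_2=(g_1g_2)(g_1'/g_1)$.

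**(F2)** *Let $G,g$ be entire, with $M(R,G)\ge e^{cR}$ for large $R$. If $G\circ g\in\mathcal A_h$, then $g\in\mathcal A_{h-1}$.*

This follows from the inequality $M(R,G\circ g)\ge M(c\,M(R/2,g),G)$ of Pólya [1926], which holds when $g(0)=0$.

**(F3)** *For nonconstant entire $g$, $\max_{|t|=R}\operatorname{Re}g(t)=(1+o(1))M(R,g)$ n.e.* This is Wiman's theorem [Hayman, 1974].

We say that a nonzero $g\in\mathcal G_l$ has *height* $h\ge0$ if the following hold.

- **(H1)** $\exp_h(cR)\le M(R,g)\le\exp_h(R^C)$ for all large $R$.
- **(H2)** For some finite-rank orthogonal projection $P$, $M(R,g-Pg)=o(M(R,g))$ n.e.
- **(H3)** If $g$ is scalar and $h\ge1$, then $v_1g'+v_0(g+b)\ne0$ for all real $b$ and all $v_0,v_1\in\mathcal A_{h-1}$ that are not both zero.

By (H1) the height is unique. We assign the same height to $g+b$.

**Lemma 4.3.** *Suppose that every nonzero member of $\mathcal G_l$ has a height. Let $z_1,\dots,z_N$ be nonconstant and pairwise distinct up to sign, each a real constant plus a scalar member of $\mathcal G_l$. Let $h$ be their largest height and put $\mu=\mu(R)=\max_iM(R,z_i)$. Let*

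$$F=\alpha_0+\sum_{i=1}^N\big(\alpha_i\Phi(z_i)+\gamma_i\phi(z_i)\big), \tag{6}$$

*with coefficients in $\mathcal A_h$ and $(\alpha_i,\gamma_i)\ne(0,0)$ for each $i\ge1$. Then $M(R,F)\ge e^{\mu^2/3}$ n.e.*

**Proof:** Fix an index of height $h$, say $1$.

*Step 1: $\phi(z_1)/\phi(z_i)\notin K_h$ for $i\ne1$.* Put $z_\pm=z_1\pm z_i$. Both are nonzero, and one of them, say $z_+$, has height $h$. The ratio equals $e^{-z_+z_-/2}$. If it lay in $K_h$, then (F1) and (F2) would give $z_+z_-\in\mathcal A_{h-1}$.

For $h=0$ this is impossible, since $z_\pm$ are polynomials and $z_+$ is not constant. For $h\ge1$, (F1) gives $z_+'z_-\in\mathcal A_{h-1}$. The identity $(z_+z_-)z_+'-(z_+'z_-)z_+=0$ then contradicts (H3).

*Step 2: $\phi(z_1)$ lies in the $K_h$-span of $F,F',F'',\dots$.* Consider expressions (6) with coefficients in $K_h$. Termwise differentiation preserves this form. We claim that it also preserves the condition $(\alpha_1,\gamma_1)\ne(0,0)$.

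Otherwise $\alpha_1$ is constant and $\alpha_1\Phi(z_1)+\gamma_1\phi(z_1)$ equals a constant $a$, with $(a,\alpha_1)\ne(0,0)$. Then $\gamma_1=G(z_1)$ for $G=(a-\alpha_1\Phi)/\phi$. The numerator of $G$ has a nonzero limit at $+\infty$ or at $-\infty$, so (F1) and (F2) give $z_1\in\mathcal A_{h-1}$. This contradiction proves the claim.

Now divide by a nonzero member of $\alpha_0,\dots,\alpha_N$ and differentiate. This removes that coefficient, and any $\alpha_i$ that was zero stays zero. By repeating, we reach $\sum_i\gamma_i\phi(z_i)$ with new coefficients and $\gamma_1\ne0$.

If $w=\gamma_i\phi(z_i)\ne0$ for some $i\ne1$, apply $y\mapsto y'-(w'/w)y$. This multiplies each term by an element of $K_h$ and removes term $i$. By Step 1 it does not remove term $1$. Eventually only term $1$ remains. After clearing denominators we have a finite identity

$$v\,\phi(z_1)=\sum_kv_kF^{(k)},\qquad v,v_k\in\mathcal A_h,\quad v\ne0. \tag{7}$$

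*Step 3: growth.* Since $\mu\ge\exp_h(cR)$, each fixed $w\in\mathcal A_h$ satisfies

$$M(5R,w)\le e^{\sqrt\mu}\quad\text{for large }R. \tag{8}$$

For large $R$, the maximum defining $\mu$ is attained at an index of height $h$. Each such index has an identity (7), so we may suppose that it is $1$. By (F3), n.e. there is a point $t_0$ with $|t_0|=R$ and $\operatorname{Re}(-z_1(t_0)^2)\ge(1-o(1))\mu^2$.

Let $\varrho=e^{-\mu}$ and $t_1=(1-2\varrho/R)t_0$. The disc of radius $2\varrho$ about $t_1$ contains $t_0$ and lies in $|t|\le R$. By (8) applied to $(z_1^2)'$, we have $|\phi(z_1)|\ge e^{(1/2-o(1))\mu^2}$ on this disc.

Apply the three-circles theorem to $v$ with center $t_1$ and radii $\varrho,2R,4R$. The middle maximum is at least $M(1,v)>0$, and the outer one is at most $e^{\sqrt\mu}$. Hence $|v(t)|\ge e^{-C\mu^{3/2}}$ at some $t$ with $|t-t_1|\le\varrho$. At this point, Cauchy's estimate bounds the right side of (7) by $e^{C\mu}M(R,F)$. The lemma follows. □

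**Lemma 4.4.** *For $d=1$, every nonzero member of $\mathcal G_l$ has a height, which is at most $l$. For any $d$, if the map (5) vanishes identically, then $A\mathbf 1_S=0$ for every class $S$.*

**Proof:** Let $d=1$ and use induction on $l$. Nonzero linear maps have height $0$.

Take $g$ as in (5) with $u\in\mathcal G_l$. Set to zero the coordinates of $u$ in all classes with $A\mathbf 1_S=0$. This does not change $g$. If no class remains, $g$ is linear. Otherwise $u$ has a height $h\le l$. We show that $g$ is then nonzero and has height $h+1$, which proves both assertions for $d=1$.

Let $P$ be the projection in (H2) for $u$. Its range has finite dimension, so there is $c_0>0$ with $\max_i|w_i|\ge c_0|w|$ for all $w$ in the range. There is also a finite index set $I$ with $|w_{I^c}|\le c_0|w|/5$ for all such $w$. Enlarge $I$ so that it contains every class it meets. Then, n.e.,

$$M(R,u_{I^c})\le(c_0/5+o(1))M(R,u),\qquad \sup_iM(R,u_i)\ge(c_0-o(1))M(R,u).$$

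Choose a representative $z_S$ of each class $S\subset I$, and let $\mu=\max_SM(R,z_S)$. It follows that their largest height is $h$, and that $M(R,u_{I^c})\le\mu/4$ n.e.

Split $g=H+T$, where

$$H=\sum_{S\subset I}(A\mathbf 1_S)\big(\psi(z_S)-\psi(z_S(0))\big)+Vt,\qquad T=A\psi_\beta(u_{I^c}).$$

Cauchy's estimate and (H1) give $M(R,u')\le e^{\sqrt\mu}$ for large $R$. So (2) gives

$$M(R,T)+M(R,T')\le e^{\mu^2/10}\quad\text{n.e.} \tag{9}$$

Apply to $H$ a real linear functional that is nonzero on each $A\mathbf 1_S$, $S\subset I$. The result has the form (6), so $M(R,H)\ge ce^{\mu^2/3}$ n.e. Since $H$ takes values in a finite-dimensional space, (H2) follows.

The lower bound in (H1) now holds n.e. It extends to all large $R$ by monotonicity, because $[R/2,R]$ contains a non-exceptional radius. The upper bound follows from (2).

For (H3), let $g$ be scalar and let $v_0,v_1\in\mathcal A_h$ be not both zero. The function $v_1H'+v_0(H+b)$ has the form (6), with the nonzero coefficient pairs

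$$(A\mathbf 1_S)\,\big(v_1z_S'+v_0z_S,\ v_1z_S'z_S\big).$$

By Lemma 4.3, (8) and (9), it cannot be cancelled by $v_1T'+v_0T$. This completes the induction.

For general $d$, restrict to a real line $x=t\omega$. For almost every $\omega$, none of the countably many nonzero functions among the $u_i$ and $z_i\pm z_{i'}$ vanishes identically on the line. The classes are then unchanged, and the case $d=1$ applies. □

**Lemma 4.5.** *On almost every line $x=t\omega$, the teacher's pre-activations in hidden layer $l$ have height $l-1$ and are pairwise distinct up to sign.*

**Proof:** For $l=1$ this follows from irreducibility. Suppose it holds for layer $l$, and consider $\sum_jw_j\sigma(z_j^*)+b$, summed over that layer. If $w\ne0$, Lemma 4.3 shows that this function is not in $\mathcal A_{l-1}$, so it has height $l$. In particular it vanishes only if $(w,b)=0$. Apply this to the pre-activations of layer $l+1$ and to their pairwise sums and differences. □

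**Proof of Proposition 4.2:** It suffices to find a subsequence along which $\varepsilon(\theta_\nu)\to0$.

*Step 1: the limit network.* In each layer, sort the neurons by decreasing norm of their incoming weights, and append infinitely many zero neurons. For real $x$, the $i$-th neuron of a layer then satisfies $|u_i(x)|\le C|x|/\sqrt i$. Unrolling (3) gives

$$u^{l+1}=W^{l+1}N_\beta(u^l)+\sum_{1\le a<l}V^{l,a}N_\beta(u^a)+V^{l,0}x, \tag{10}$$

with operators $V^{l,a}$ bounded uniformly in $\nu$.

Pass to a subsequence along which all entries of $W$ and $V$ converge, each $\beta_i$ converges in $[-\infty,\infty]$, and each width is constant or tends to infinity. Put $N_{\pm\infty}=0$. We have $|N_{\beta_i}(u_i(x))|\le C|x|^2/i$. So coordinatewise convergence of $u^a(x)$ implies convergence of $N_\beta(u^a(x))$ in $\ell^2$. By induction, all $u^l(x)$ converge coordinatewise and the limits satisfy (10). From now on, symbols without $\nu$ denote limits.

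For the neurons with finite $\beta_i$, substitute $N_\beta(u)=\psi_\beta(u)-\psi'(\beta)u$ and unroll again. This gives

$$u^{l+1}=W^{l+1}\psi_\beta(u^l)+\sum_{1\le a<l}\tilde V^{l,a}\psi_\beta(u^a)+\tilde V^{l,0}x, \tag{11}$$

where the operators are bounded and only neurons with finite $\beta_i$ occur on the right. Hence $u^{l+1}\in\mathcal G_l$. Convergence of $f_{\theta_\nu}$ at one point makes the output's $\beta$ finite. The limiting output is entire and agrees with $f^*$ on a uniqueness set, so it equals $f^*$.

*Step 2: the limit contains the teacher.* For a hidden teacher neuron $j$, let $S_j$ consist of the limit neurons in the same layer with finite $\beta_i$ and $z_i=s_iz_j^*$ for some sign $s_i$. These sets are finite and disjoint. For inputs and the output, use the convention of Definition 4.1. We claim that, for $p\in S_q$ and $j$ in the preceding layer $l$,

$$\sum_{i\in S_j}W_{pi}=s_pW^*_{qj}. \tag{12}$$

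For $l=0$ this is immediate. For $l\ge1$, use (11) and its analogue for the teacher to write the zero function $u_p-s_pu_q^*$ in the form (5). On a line, pre-activations from layers below $l$ lie in $\mathcal A_{l-2}$. So by Lemma 4.5, the class of $z_j^*$ consists exactly of $j$ and $S_j$. Lemma 4.4 gives (12).

Every hidden teacher neuron has a nonzero outgoing weight. Downward induction from the output therefore shows that $r_j=|S_j|\ge1$ for all $j$.

*Step 3: the limit contains nothing else.* The multiplicities $r$ are admissible for $m_\nu$ when $\nu$ is large. Also $\kappa_{m_\nu}$ is eventually a constant $\kappa_\infty$, since only finitely many multiplicity vectors can be optimal. Fatou's lemma, (12) and Cauchy–Schwarz give

$$\kappa_\infty\ge\limsup\|W_\nu\|^2\ge\|W\|^2\ge\kappa(r)\ge\kappa_\infty .$$

Thus $W_\nu\to W$ in norm, and the equality case shows that $W$ has the form in Definition 4.1.

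Let $\bar\theta$ be a network with weights $W$ and the limiting values $\beta_i$ at the live neurons. Then $\varepsilon(\theta_\nu,\bar\theta)\to0$. By (4), the live pre-activations of $\bar\theta$ are the limits $s_iz_j^*$. Hence $\bar\theta\in\Theta_{m_\nu}$ for large $\nu$. □

## 5 Main result: minimum-norm solution from finitely many samples

Proposition 4.2 brings a student close to $\Theta_m$. We now show that finitely many samples remove the remaining distance entirely.

**Theorem 5.1.** *Let $f^*$ be an irreducible GELU teacher of any depth.*

1. *Let $x_1,\dots,x_n$ be independent $N(0,I_d)$ inputs, with $0<\delta<1/2$ and $n\ge C(d+\log(1/\delta))$. With probability at least $1-\delta$, simultaneously for all widths $m$, the solution set of (1) is exactly $\Theta_m$. Thus every solution is condensed in all layers and equals $f^*$ on $\mathbb R^d$.*
2. *On the same event, every student with $\|W\|^2\le\kappa_m+c$ and $\|f_\theta-f^*\|_n\le c$ satisfies*
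$$\|f_\theta-f^*\|+\varepsilon(\theta)^2\le4\big(\|W\|^2-\kappa_m\big)+C\|f_\theta-f^*\|_n. \tag{13}$$
3. *Let $x_1,x_2,\dots$ be any sequence that forms a uniqueness set. There is $n_0$, depending only on the teacher and the sequence, such that the solution set of (1) is $\Theta_m$ for all $n\ge n_0$ and all $m$.*

The proof expands the student to second order around $\Theta_m$. The expansion lies in a space whose dimension does not depend on the widths.

Let $X\subset\mathbb R^d$ be a subspace containing the rows of $W^{*1}$. Let $\mathcal T_0(X)$ consist of the functions $v\cdot x+b$ with $v\in X$. Let $\mathcal T_l(X)$ consist of the functions

$$g=g_0+\sum_{j\text{ in layer }l}\big(a_j\psi(z_j^*)+P_j\psi'(z_j^*)+Q_j\psi''(z_j^*)\big), \tag{14}$$

where $a_j\in\mathbb R$, $g_0,P_j\in\mathcal T_{l-1}(X)$, and $Q_j$ is a sum of products of two members of $\mathcal T_{l-1}(X)$. These spaces have finite dimension. The teacher's pre-activations in layer $l+1$ belong to $\mathcal T_l(X)$. Let $N_0$ be $m_1^*$ plus the bound on the number of live neurons.

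**Lemma 5.2.** *The decomposition (14) is unique. If $\dim X\le N_0$, then each of $|a_j|$, $\|P_j\|$, $\|Q_j\|$, $|g(0)|$ and the Gaussian $L^4$ norm of $g$ is at most $C\|g\|$.*

**Proof:** Suppose $g=0$, and restrict to a line as in Lemma 4.5. There $g_0,P_j,Q_j\in\mathcal A_{l-1}$. By Lemma 4.3, the coefficients of $\Phi(z_j^*)$ and $\phi(z_j^*)$ vanish:

$$a_jz_j^*+P_j=0,\qquad P_jz_j^*+Q_j\big(2-(z_j^*)^2\big)=0 .$$

Hence $Q_j(2-(z_j^*)^2)=a_j(z_j^*)^2$. By Picard's theorem, $z_j^*$ takes one of the values $\pm\sqrt2$, which forces $a_j=0$. Then $P_j$, $Q_j$ and $g_0$ vanish on almost every line, and so everywhere.

The bounds follow from equivalence of norms in finite dimension. The functions depend only on the projection of $x$ onto $X$. Any two choices of $X$ of equal dimension are related by an isometry that matches the teacher's rows. So the constants do not depend on $X$ or $d$. □

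Given $\theta$ with $\varepsilon=\varepsilon(\theta)>0$, fix a nearest $\bar\theta\in\Theta_m$ and put

$$\Gamma(x)=1+|\bar W^1x|+|(W^1-\bar W^1)x|/\varepsilon .$$

We write $O_x(a)$ for a function bounded by $Ca\Gamma(x)^C$. The two matrices in $\Gamma$ have bounded Frobenius norm after the division by $\varepsilon$. So such a function has $L^2$ norm at most $Ca$.

**Lemma 5.3.** *If $0<\varepsilon\le c$, there are a subspace $X$ with $\dim X\le N_0$ and a function $E\in\mathcal T_L(X)$ such that*

$$f_\theta-f^*=E+O_x(\varepsilon^3),\qquad \|W\|^2-\kappa_m\ge\tfrac34\varepsilon^2-C\|E\|.$$

**Proof:** *Step 1: spare neurons act linearly.* For live neurons write $\sigma(z_i)=z_i/2+\psi(z_i)$. For spare neurons write $\sigma(z_i)=\sigma(\beta_i)+\sigma'(\beta_i)u_i+N_{\beta_i}(u_i)$.

By (4), the vector of spare $u_i$ in a layer has norm $O_x(\varepsilon)$. So the vector of their $N$-terms has norm $O_x(\varepsilon^2)$. Their outgoing weights have Frobenius norm at most $\varepsilon$. Unrolling all linear terms gives, for each live $p$,

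$$z_p=\sum_iV_{pi}\psi(z_i)+v_p\cdot x+c_p+O_x(\varepsilon^3). \tag{15}$$

The sum runs over live neurons in earlier layers. Here $|V_{pi}|\le C$, and $V_{pi}=W_{pi}$ when $i$ is in the preceding layer. For first-layer $p$ there is no error term. Let $X$ be spanned by the vectors $v_p$ and the rows of $W^{*1}$.

*Step 2: expansion.* We define a function $E_p$ for each live $p\in S_q$, layer by layer. In (15), drop the error term and, for $i\in S_j$, replace $\psi(z_i)$ by

$$\psi(z_j^*)+\psi'(z_j^*)E_i+\tfrac12\psi''(z_j^*)E_i^2 .$$

Then multiply by $s_p$ and subtract $z_q^*$.

We have $\psi(z_i)=\psi(s_iz_i)$, and $s_iz_i-z_j^*=O_x(\varepsilon)$ by (4). Taylor's theorem and induction therefore give

$$s_pz_p-z_q^*=E_p+O_x(\varepsilon^3),\qquad E_p=O_x(\varepsilon). \tag{16}$$

Put $w_{pi}=s_pW_{pi}$ and $\Delta_{pj}=\sum_{i\in S_j}w_{pi}-W^*_{qj}$, and let $\Delta_p=(\Delta_{pj})_j$. If $p$ is in layer $l+1\ge2$, then $E_p\in\mathcal T_l(X)$, and its components in (14) are

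$$a_j=\Delta_{pj},\qquad P_j=\sum_{i\in S_j}w_{pi}E_i,\qquad Q_j=\frac12\sum_{i\in S_j}w_{pi}E_i^2. \tag{17}$$

If $p$ is in layer $1$, then $E_p$ is affine with gradient $\Delta_p$. Let $E$ be the function $E_p$ of the output neuron, and put $\eta=\|E\|\le C\varepsilon\le1$.

*Step 3: descent through the layers.* We claim that, for every hidden or output teacher neuron $q$, there are numbers $\pi_p=1/r_q+O(\varepsilon)$, $p\in S_q$, with

$$\Big\|\sum_{p\in S_q}\pi_pE_p\Big\|\le C\eta,\qquad \|E_p\|\le C\sqrt\eta\quad(p\in S_q). \tag{18}$$

This holds at the output. Suppose it holds in layer $l+1$, and let $j$ be in hidden layer $l$. Choose $q$ with $W^*_{qj}\ne0$. For $i\in S_j$ put

$$\omega_i=\sum_{p\in S_q}\pi_pw_{pi}=W^*_{qj}/r_j+O(\varepsilon).$$

Apply Lemma 5.2 to $\sum_p\pi_pE_p$. By (17),

$$\Big\|\sum_{i\in S_j}\omega_iE_i\Big\|+\Big\|\sum_{i\in S_j}\omega_iE_i^2\Big\|\le C\eta .$$

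For small $\varepsilon$, the $\omega_i$ have a common sign and are bounded away from zero. Taking the expectation of the second sum gives $\|E_i\|^2\le C\eta$. The first sum gives the rest of (18), with $\pi_i=\omega_i/W^*_{qj}$.

*Step 4: the norm.* Lemma 5.2, (17) and (18) give $|\sum_{p\in S_q}\pi_p\Delta_p|\le C\eta$ and $|\Delta_p|\le C\sqrt\eta$. The same bounds hold in layer $1$, because the gradient of an affine function is bounded by its Gaussian $L^2$ norm. Hence $|\sum_{p\in S_q}\Delta_p|\le C(\eta+\varepsilon\sqrt\eta)$, and

$$|\langle\bar W,W-\bar W\rangle|=\Big|\sum_{q,j}\frac{W^*_{qj}}{r_j}\sum_{p\in S_q}\Delta_{pj}\Big|\le C(\eta+\varepsilon\sqrt\eta).$$

Evaluating (16) at $x=0$ gives $|\beta_p-\bar\beta_p|\le C(\sqrt\eta+\varepsilon^3)$ for live $p$. So $\|W-\bar W\|^2\ge\varepsilon^2-C\eta-C\varepsilon^6$. Altogether,

$$\|W\|^2-\kappa_m\ge\varepsilon^2-C\eta-C\varepsilon\sqrt\eta-C\varepsilon^6\ge\tfrac34\varepsilon^2-C\eta .\qquad\square$$

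We also need a complexity bound that allows unbounded biases. For a function class $\mathcal F$, let $\mathfrak G_n(\mathcal F)=\mathbb E_\xi\sup_{g\in\mathcal F}|\langle\xi,g\rangle_n|$, where $\xi\sim N(0,I_n)$. Let $\hat\Sigma=\frac1n\sum_kx_kx_k^\top$.

**Lemma 5.4.** *Fix $B$. There are absolutely convex classes $\mathcal H_1,\dots,\mathcal H_L$ with the following properties, where $C$ depends only on $B$ and $L$.*

1. *If $\|W\|\le B$ and neuron $i$ of layer $l$ has incoming weights of norm $\rho_i$, then $\sigma(z_i)-\sigma(\beta_i)\in C\rho_i\mathcal H_l$. Consequently $f_\theta-f_\theta(0)\in C\mathcal H_L$.*
2. *$\mathfrak G_n(\mathcal H_l)\le C\max_k|x_k|/\sqrt n$, and $\|g\|_n\le C\|\hat\Sigma\|_{\rm op}^{1/2}$ for $g\in\mathcal H_l$.*

**Proof:** Let $\mathcal Z_0=\{w\cdot x:|w|\le1\}$. Let $\mathcal Z_l$ consist of the functions $w\cdot(\sigma(z^l)-\sigma(z^l(0)))$ with $|w|\le1$, over all networks with $\|W\|\le B$. Let $\mathcal H_l$ be the pointwise closed absolutely convex hull of the functions $(g-t)_+-(-t)_+$, with $g\in\mathcal Z_{l-1}$ and $t\in\mathbb R$.

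We have $u_i\in\rho_i\mathcal Z_{l-1}$ and $\sigma(z)=\int\sigma''(s)(z-s)_+\,ds$, with $\sigma''$ integrable. This gives the first inclusion. Cauchy–Schwarz then gives $\mathcal Z_l\subset C\mathcal H_l$.

Every member of $\mathcal Z_l$ is bounded by $C|Vx|$ for some matrix with $\|V\|_F\le1$. This gives the bound on $\|g\|_n$. It also shows that, on the sample, we may restrict to $|t|\le T=C\max_k|x_k|$. The contraction inequality yields

$$\mathfrak G_n(\mathcal H_l)\le C\big(\mathfrak G_n(\mathcal Z_{l-1})+T/\sqrt n\big).$$

Induction from $\mathfrak G_n(\mathcal Z_0)\le T/\sqrt n$ completes the proof. □

**Proof of Theorem 5.1:** Members of $\Theta_m$ are feasible for (1). For parts 1 and 3 it therefore suffices to show that every interpolant with $\|W\|^2\le\kappa_m$ has $\varepsilon(\theta)=0$. In particular, part 1 follows from part 2.

*Part 3.* If the claim fails, there are such interpolants $\theta_\nu$ on $n_\nu\to\infty$ inputs, with $\varepsilon_\nu=\varepsilon(\theta_\nu)>0$. Proposition 4.2 gives $\varepsilon_\nu\to0$. The space $\mathcal T_L(\mathbb R^d)$ has finite dimension and consists of entire functions. So evaluation at some fixed initial segment $x_1,\dots,x_{n_1}$ is injective on it. The functions $E_\nu$ of Lemma 5.3 are $O(\varepsilon_\nu^3)$ at these points, hence $\|E_\nu\|=O(\varepsilon_\nu^3)$. The same lemma gives $\varepsilon_\nu^2\le C\|E_\nu\|$, a contradiction.

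*Part 2.* Write $e=\|f_\theta-f^*\|_n$. The argument uses three events, each of probability at least $1-\delta/3$ for the stated sample size. The first is $\|\hat\Sigma\|_{\rm op}\le4$.

*Step 1: (13) holds when $\varepsilon\le\varepsilon_0$, for some constant $\varepsilon_0>0$.* The case $\varepsilon=0$ is trivial. Every $g\in\mathcal T_L(X)$ with $\dim X\le N_0$ has the form $\sum_aF_a(x)p_a(Vx)$. Here the $F_a$ are boundedly many fixed functions, $V\in\mathbb R^{N_0\times d}$, and the $p_a$ are polynomials of degree at most $2^L$. For fixed $x$, this is a polynomial of bounded degree in $O(d)$ parameters.

By Warren [1968], $N$ polynomials of degree $D$ in $P\le N$ variables have at most $(CDN/P)^P$ sign patterns. So the sets $\{|g|\ge1\}$, over all such $X$ and $g$, have VC dimension $O(d)$.

Lemma 5.2 and the Paley–Zygmund inequality give $\mathbb P(|g|\ge\|g\|/2)\ge3c_1$ for a constant $c_1>0$. The VC inequality gives our second event: for all such $g$, at least $2c_1n$ inputs satisfy $|g(x_k)|\ge\|g\|/2$.

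On the first event $\|\Gamma\|_n\le C$ for every student, so $\Gamma(x_k)\le C$ for all but $c_1n$ inputs. Take $g=E$ from Lemma 5.3. At least $c_1n$ inputs then satisfy $|f_\theta-f^*|\ge\|E\|/2-C\varepsilon^3$, and thus

$$\|E\|\le Ce+C\varepsilon^3 .$$

For $\varepsilon\le\varepsilon_0$, Lemma 5.3 now gives $\varepsilon^2/2\le\|W\|^2-\kappa_m+Ce$ and $\|f_\theta-f^*\|\le Ce+\varepsilon^2$. These imply (13).

*Step 2: small population error implies $\varepsilon\le\varepsilon_0$.* Put $\mathcal R(\theta)=\mathbb E\min(|f_\theta-f^*|,1)$. We claim that there is $c_2\in(0,1)$ such that $\|W\|^2\le\kappa_m+c_2$ and $\mathcal R(\theta)\le2c_2$ imply $\varepsilon(\theta)\le\varepsilon_0$.

Otherwise take counterexamples with $c_2\to0$, in varying dimensions. Write $x=(x_\parallel,x_\perp)$, where $x_\parallel$ lies in the row space of $W^{*1}$, and split $W^1=(W_\parallel,W_\perp)$ accordingly. By Markov's inequality, for each counterexample we can fix $x_\perp$ so that the conditional value of $\mathcal R$ is at most $6c_2$ and $|W_\perp x_\perp|\le3\|W_\perp\|_F$.

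Absorb $W_\perp x_\perp$ into the first-layer biases. This gives students on a space of fixed dimension, and a subsequence of them converges to the teacher almost everywhere. By Proposition 4.2 their distance from $\Theta_m$ tends to zero. In particular their squared norms are $\kappa_m+o(1)$, which forces $\|W_\perp\|_F\to0$. Then $W_\perp x_\perp\to0$ as well, so the original students have $\varepsilon\to0$. This is a contradiction.

*Step 3: small training error implies small population error.* Let $\|W\|^2\le\|W^*\|^2+1$ and $e\le1$. On the first event, Lemma 5.4 gives $|f_\theta(0)-f^*(0)|\le C$. So $f_\theta-f^*\in[-C,C]+C\mathcal H_L$.

We have $\mathbb E\max_k|x_k|\le\sqrt d+\sqrt{2\log n}$. Symmetrization, contraction and the bounded differences inequality, applied to this fixed class, give our third event:

$$\mathcal R(\theta)\le e+C\sqrt{\big(d+\log(n/\delta)\big)/n}\le e+c_2$$

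for all such students. Steps 1–3 prove part 2 with $c=c_2$. □

**Remark 5.5.** *The theorem is sharp in three respects.*

1. *At least $d$ samples are necessary.* If $n<d$, the inputs almost surely do not span the rows of $W^{*1}$. Projecting the first layer of a member of $\Theta_m$ onto their span gives an interpolant with $\|W\|^2<\kappa_m$. By Proposition 4.2, no solution of (1) then computes $f^*$.
2. *The constant cannot depend on the architecture alone.* On $n$ distinct inputs, the vectors $(\sigma(w\cdot x_k+b))_k$ span $\mathbb R^n$ [Leshno et al., 1993]. By analyticity, those with arbitrarily small $w$ already do. So labels that tend to zero can be fitted by $n$ neurons whose norm tends to zero. The teacher $\sigma(w\cdot x-b)$ with $|w|=1$ has $\kappa_m=2$, yet its labels tend to zero as $b\to\infty$.
3. *Opposite neurons must be excluded.* Take $d=L=1$ and $f^*(x)=\sigma(x)-\sigma(-x)=x$. If a student $\sum_ia_i\sigma(w_ix+b_i)+b$ computes $f^*$, its slopes at $\pm\infty$ give $\sum_i|a_iw_i|\ge2$, so $\|W\|^2\ge4$. However, $\sigma(x+b)-b$ has $\|W\|^2=2$ and tends to $f^*$ as $b\to\infty$. Correcting its residuals as in item 2 gives an interpolant with $\|W\|^2<3$. So recovery fails on every finite sample once the width exceeds $n$.

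## 6 Weight decay and noisy labels

In practice one minimizes the regularized risk

$$J_\lambda(\theta)=\frac1n\sum_{k=1}^n\big(f_\theta(x_k)-y_k\big)^2+\lambda\|W\|^2 .$$

Call $\theta$ *competitive* if $J_\lambda(\theta)\le J_\lambda(\bar\theta)+\lambda^2$ for $\bar\theta\in\Theta_m$. This includes every minimizer of $J_\lambda$ up to error $\lambda^2$, whether over all students or over a ball $\|W\|\le B$ with $B\ge\|W^*\|$.

**Theorem 6.1.** *Let the inputs be standard Gaussian. In each of the following cases, simultaneously for all widths,*

$$\|f_\theta-f^*\|+\varepsilon(\theta)^2\le C\lambda .$$

1. *The labels are $y_k=f^*(x_k)$, and $0<\lambda\le c$. The bound holds for all competitive students on the event of Theorem 5.1.*
2. *The labels are $y_k=f^*(x_k)+\xi_k$, with i.i.d. centered Gaussian noise of variance at most $1$, independent of the inputs. Fix $B\ge\|W^*\|$, let $n\ge2$, put $\tau=\sqrt{(d\log n+\log(1/\delta))/n}$, and let $C\tau\le\lambda\le c$. With probability at least $1-\delta$, the bound holds for all competitive students with $\|W\|\le B$. Here the constants also depend on $B$.*

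**Proof:** Write $g=f_\theta-f^*$, $e=\|g\|_n$ and $D=\|W\|^2-\kappa_m$. A competitive student satisfies

$$e^2+\lambda D\le2\langle\xi,g\rangle_n+\lambda^2. \tag{19}$$

In case 1 we have $\xi=0$, so $D\le\lambda$ and $e^2\le C\lambda$. Thus (13) applies and gives $D\ge-Ce$. Then (19) gives $e\le C\lambda$, and (13) gives the result.

In case 2, condition on inputs that satisfy the events in the proof of Theorem 5.1 and $\max_k|x_k|\le C\tau\sqrt n$. We also restrict to $\|\xi\|_n\le2$. By adjusting constants, these events and those below hold together with probability at least $1-\delta$.

Lemma 5.4 gives $g-g(0)\in C\mathcal H_L$ and $|g(0)|\le e+C$. Gaussian concentration therefore gives $\langle\xi,g\rangle_n\le C\tau(1+e)$ uniformly over the ball. By (19), $e^2\le C\lambda$ and $D\le C\tau/\lambda+\lambda$. So (13) applies, and $\varepsilon\le1$.

We now sharpen the noise bound. For live $p$, let

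$$\chi_p=\sum_{i\text{ spare}}W_{pi}\big(\sigma(z_i)-\sigma(\beta_i)\big).$$

If $p$ is in layer $l+1\ge2$, Lemma 5.4 and Cauchy–Schwarz give $\chi_p\in C\varepsilon^2\mathcal H_l$. In layer $1$, $\chi_p=0$.

Write $f_\theta(x)=F_\vartheta(x,\chi(x))$, where $F_\vartheta$ is the live subnetwork with $\chi_p$ added to the pre-activation of $p$. The parameter $\vartheta$ consists of its weights and its values $\beta_p$. It lies in a bounded ball of dimension $O(d)$, for one of boundedly many architectures. The function $F$ is $C$-Lipschitz in $\chi$ pointwise, and $C$-Lipschitz in $\vartheta$ in the empirical norm.

Fix $\vartheta$ in a $1/n$-net, and fix a dyadic $a\in[1/n,1]$. Consider the class

$$\{F_\vartheta(\cdot,\chi)-F_\vartheta(\cdot,0):\chi_p\in Ca\mathcal H_l\text{ for each live }p\text{ in layer }l+1\}.$$

Its empirical radius is at most $Ca$. By the Sudakov–Fernique inequality and Lemma 5.4, its Gaussian complexity is at most $Ca\tau$. There are at most $n^{Cd}$ pairs $(\vartheta,a)$. Gaussian concentration and a union bound show that, for all pairs, the correlation of $\xi$ with this class is at most $Ca\tau$, and

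$$\langle\xi,F_\vartheta(\cdot,0)-f^*\rangle_n\le C\tau\,\|F_\vartheta(\cdot,0)-f^*\|_n .$$

Choose the net point nearest to the student, and choose $a\ge\varepsilon^2$ of order $\max(\varepsilon^2,1/n)$. The last norm is then at most $e+C\varepsilon^2+C/n$. Hence

$$\langle\xi,g\rangle_n\le C\tau(e+\varepsilon^2)+C/n .$$

By (13), $D\ge\varepsilon^2/4-Ce$. Substituting both bounds into (19), with $\lambda/\tau$ large enough, gives

$$e^2+\lambda\varepsilon^2/8\le C\lambda e+C\lambda^2 .$$

So $e$ and $\varepsilon^2$ are at most $C\lambda$. Then (19) gives $D\le C\lambda$, and (13) completes the proof. □

**Remark 6.2.** Taking $\lambda$ of order $\tau$ gives squared test error $O((d\log n+\log(1/\delta))/n)$. Up to the logarithm, this is the parametric rate of a model with $O(d)$ parameters, although the student may have arbitrarily many.

## 7 Conclusion

For GELU networks of any depth, norm minimization recovers every irreducible teacher exactly from $O(d)$ samples, and additional student width costs no samples. The student reproduces the teacher's neurons in all layers, with multiplicities that minimize $\kappa(r)$. Two facts drive the proof. Infinitely many small neurons grow too slowly in the complex plane to replace a teacher neuron. Near the teacher, spare neurons cost $\varepsilon^2$ in norm but have a nonlinear effect of only $\varepsilon^3$.

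The proof uses the analytic structure of GELU. It does not address the ReLU conjecture of Song and Lee [2022], nor activations with poles such as tanh and SiLU. It also leaves open an explicit bound on the constant in terms of the teacher's weights, and whether gradient methods reach a competitive student efficiently.
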